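\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\up}{\overline{\beta}_0}
\newcommand{\lo}{\underline{\beta}_0}
\newcommand{\hup}{\hat{\overline{\beta}}_0}
\newcommand{\Risk}{\mathcal{R}}

\title{Optimal estimation of the intercept bounds in generalized linear models under distribution uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns generalized linear models whose intercept is constant on unknown consecutive groups of size at least $m$. The existing estimator of the largest and smallest intercepts uses moving blocks. It requires $m/\log n\to\infty$ and loses accuracy as groups are added. We ask how well a bound can be estimated when it is attained at $s$ of the $n$ observations, where $2\le m\le s\le n/2$. For $m\ge\log(n/m)$, the minimax rate is $\log^2(n/s)/\{m^{1/2}\log^{3/2}(n/m)\}$ in every canonical model. For shorter groups the rate depends on the model, and we determine it for linear, Poisson and logistic regression. Logistic regression is the hardest of all models when the covariates are discrete and the easiest when they are continuous. In the latter case, groups of size two give an error of order $(\log n)^{-2}$ if $s$ is proportional to $n$, which is faster than in Gaussian linear regression. We also obtain exact minimax constants for short groups. The rates are attained without knowledge of $s$, the regression coefficients or the change points.
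\end{abstract}

\section{Introduction}

Under distribution uncertainty in the sense of \citet{peng2019}, the mean of a random quantity is known only to lie in an interval, and the statistical task is to learn the endpoints. The standard device is to take the largest and the smallest of many block estimates \citep{jin2021}. \citet{li2026} brought this idea to generalized linear models (GLMs) whose intercept changes at unknown points. Their FEMMB method first estimates the coefficients $\bb$ and then scans moving blocks to estimate the intercept bounds $\lo$ and $\up$. They prove consistency when the blocks fit inside the groups and are much longer than $\log n$.

Their simulations show a curious effect. With groups of size $200$ and $\lo=-3$, the average estimate of $\lo$ in their Table~2 is $-3.12$, $-3.17$ and $-3.20$ for $n=400$, $1000$ and $2000$. More data give a worse answer, because the extreme is taken over more noisy blocks. Is this a feature of the problem or of the method? In particular, can the bounds be learned from many short groups?

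Related questions have been studied for independent observations without covariates. The closest result is due to \citet{carpentier2021}. If the smallest of $k$ normal means is attained at least $k_0\le k/2$ times, they show that its minimax estimation error at unit variance is of order $\log^2(k/k_0)/\log^{3/2}k$. The means are otherwise unrestricted, and the estimator combines Chebyshev polynomials with the Gaussian Laplace transform. Logarithmic bounds for the endpoint or the convex support of a distribution observed in Gaussian noise are given by \citet{goldenshluger2004} and \citet{brunel2021}. \citet{vinayak2019} study binomial mixtures under Wasserstein loss, where the behaviour changes when the number of trials is of logarithmic order. That covariates help to identify a mixing distribution from binary data is known from \citet{follmann1991} and \citet{butler1997}. These works do not give the rate for the intercept bounds of a GLM, nor do they allow unknown group boundaries.

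We show that the answer is governed by the number $s$ of observations at which the bound is attained. If this may happen in a single group, the block procedure has the optimal rate, and groups much longer than $\log n$ are necessary. If it happens in a fixed fraction of the data, additional groups help. For long groups, the rate of \citet{carpentier2021} then holds in every canonical GLM, although the coefficients and change points are unknown. For groups shorter than $\log n$, three different rates appear. With a fixed group size, the error is of order $(\log\log n/\log n)^2$ in linear and Poisson regression. In logistic regression it is of order $(\log n)^{-2}$ for continuous covariates and does not tend to zero for discrete ones. In the three consistent cases we find the exact constant, which for logistic regression involves an elliptic integral.

Polynomial approximation and moment matching are established tools for nonsmooth functionals \citep{lepski1999,cai2011,wu2019}, and we take from \citet{carpentier2021} the idea of testing a candidate endpoint with a Chebyshev polynomial. We add three ingredients. First, a combination of ordinary and dilated moving blocks removes the effect of the change points exactly, for any block statistic. This extends the extrapolation in the lag used for variance estimation by \citet{muller1999} and \citet{hao2023}. Second, a product of median tests takes the place of the Gaussian Laplace transform and works in every GLM. Third, an elliptic analogue of the Chebyshev polynomial extracts the information that continuous covariates supply in logistic regression.

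Section~\ref{sec:2} sets out the model, Section~\ref{sec:3} constructs the estimator, and Section~\ref{sec:4} states the results. Section~\ref{sec:5} concludes. All proofs are in the Appendix.

\section{Background and model setup}\label{sec:2}

\subsection{The model}

We observe independent pairs $z_i=(\x_i,y_i)$, $1\le i\le n$. Given $\x_i$, the response has density $\exp\{y\theta_i-b(\theta_i)\}$ with respect to a fixed measure, where
$$
\theta_i=\x_i^\top\bb+\nu_i .
$$
The function $b$ is finite on $\mathbb{R}$ and $b''>0$. Thus the link is canonical, and the dispersion is known and has been absorbed into $y$ and $b$. The following assumptions hold throughout.

\begin{assumption}\label{as:x}
The covariates are i.i.d.\ and bounded, with positive definite covariance matrix. The vector $\bb$ lies in a known compact set $\mathcal{B}\subset\mathbb{R}^p$.
\end{assumption}

\begin{assumption}\label{as:nu}
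The intercepts $\nu_i$ are nonrandom and lie in a known interval $[-R,R]$. They are constant on consecutive groups of size at least $m$, where $2\le m\le n/2$ is known. The number of groups and their boundaries are unknown.
\end{assumption}

Unlike \citet{li2026}, we require bounded covariates, but we do not require the groups to be long or to be aligned with any windows. Four special models will be used.
\begin{itemize}
\item[(G)] Linear regression with standard normal errors, $b(\theta)=\theta^2/2$.
\item[(P)] Poisson regression, $b(\theta)=e^\theta$.
\item[(LC)] Logistic regression, $b(\theta)=\log(1+e^\theta)$, with $\mathbf{0}\notin\mathcal{B}$. The support of $\x$ is a convex body, on which $\x$ has a density bounded away from zero.
\item[(LD)] Logistic regression in which $\x$ takes finitely many values.
\end{itemize}

\subsection{Minimax risk for the intercept bounds}

We treat $\up=\max_i\nu_i$. The arguments apply to $\lo=\min_i\nu_i$ after reflection and give the same rates. Fix $\alpha\in(0,1/2)$. Let $\mathcal{N}(n,m,s)$ be the set of sequences $\bm\nu$ that satisfy Assumption~\ref{as:nu} and attain their maximum at least $s$ times. Define
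$$
\Risk(n,m,s)=\inf\Bigl\{\delta:\ \sup_{\bb\in\mathcal{B},\,\bm\nu\in\mathcal{N}(n,m,s)}P(|\hat t-\up|>\delta)\le\alpha\ \text{ for some estimator }\hat t\Bigr\}.
$$
The choice $s=m$ adds nothing to Assumption~\ref{as:nu}. We write
$$
L=\log(n/m),\qquad A=\log(n/s),\qquad \rho=\min\{1,\sqrt{L/m}\}.
$$
Positive constants $c,C$, and those implicit in $\asymp$, may depend on $b$, $\mathcal{B}$, $R$, $\alpha$, the law of $\x$ and a tuning constant $\gamma\in(0,1/4)$. They do not depend on $n$, $m$ or $s$.

\subsection{Preliminaries on Chebyshev functions}\label{sec:cheb}

The Chebyshev polynomial $T_D(v)=2^{D-1}\prod_{l=1}^D(v-\xi_l)$ has its zeros $\xi_l$ in $(-1,1)$. It is bounded by one on $[-1,1]$ and satisfies $T_D(1+2\sinh^2t)=\cosh(2Dt)$.

We also need its classical two-interval analogue \citep{akhiezer1990}. Let $\mathcal{K}=[k_1,k_2]\subset(-\infty,0)$ and $\mathcal{E}=[e_1,e_2]\subset(0,\infty)$, and put
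$$
\Pi(v)=(v-k_1)(v-k_2)(v-e_1)(v-e_2),\qquad I=\int_{k_2}^{e_1}\Pi^{-1/2},\qquad \mu=\frac{\pi I}{\int_{e_1}^{e_2}|\Pi|^{-1/2}} .
$$
The function $\Phi(v)=\exp\{(\mu/I)\int_{e_2}^v\Pi^{-1/2}\}$ maps the complement of $\mathcal{K}\cup\mathcal{E}$ in the Riemann sphere $\overline{\mathbb{C}}$ conformally onto the annulus $1<|\Phi|<e^\mu$. On the two sides of $\mathcal{E}$ it takes the values $e^{\pm\mathrm{i}\psi}$, where $\psi$ runs from $0$ at $e_2$ to $\pi$ at $e_1$. Therefore
$$
\Psi_D=(\Phi^D+\Phi^{-D})/2
$$
is analytic on $\overline{\mathbb{C}}\setminus\mathcal{K}$ and bounded there by $e^{\mu D}$. It takes values in $[-1,1]$ on $\mathcal{E}$ and increases on $(e_2,\infty)$. As $u\downarrow0$,
\begin{equation}\label{eq:kappa}
\log\Phi(e_2e^u)\sim4\mu\sqrt{u/\kappa(\mathcal{K},\mathcal{E})},\qquad\text{where}\quad \kappa(\mathcal{K},\mathcal{E})=4I^2\,\Pi'(e_2)/e_2 .
\end{equation}
Let $\sigma(t)=1/(1+e^{-t})$, and for a compact interval $J$ write $\mathcal{K}(J)=\{-e^{-t}:t\in J\}$. When $\mathcal{K}=\mathcal{K}(J)$, Cauchy's formula with the contour collapsed onto $\mathcal{K}$ gives
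\begin{equation}\label{eq:cauchy}
\Psi_D(e^\nu)=g_0+\int_Jg(t)\,\sigma(t+\nu)\,dt,\qquad \|g\|_\infty\le e^{\mu D},
\end{equation}
with $g(t)=\pi^{-1}\operatorname{Im}\Psi_D(-e^{-t}+\mathrm{i}0)$ and $g_0=\Psi_D(\infty)-\int_Jg$.

\section{Methodology}\label{sec:3}

\subsection{Dilated moving blocks}

Let $\varphi$ be a square-integrable statistic of $r$ observations. Reading indices modulo $n$, define
$$
\mathbb{D}\varphi=\frac1n\sum_{i=1}^n\bigl\{2\varphi(z_i,z_{i+1},\ldots,z_{i+r-1})-\varphi(z_i,z_{i+2},\ldots,z_{i+2r-2})\bigr\}.
$$
Write $\E_\nu\varphi$ for the expectation when all $r$ observations have intercept $\nu$. Many of the blocks in $\mathbb{D}\varphi$ may contain a change point, but their contributions cancel in expectation.

\begin{proposition}\label{prop:dil}
If $2(r-1)\le m$, then
$$
\E[\mathbb{D}\varphi]=\frac1n\sum_{i=1}^n\E_{\nu_i}\varphi\qquad\text{and}\qquad \mathrm{Var}[\mathbb{D}\varphi]\le\frac{Cr}{n}\max\E[\varphi^2],
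$$
where the maximum is over the $2n$ blocks.
\end{proposition}

\subsection{Our approach: Chebyshev tests with dilated blocks}

For a candidate value $\lambda$, we choose a function $F$ that is bounded by one to the left of $\lambda$ and grows quickly to the right. If an estimate of $n^{-1}\sum_iF(\nu_i)$ is clearly larger than one, some intercept must exceed $\lambda$.

\medskip\noindent\textbf{Step 1. Estimating $\bb$}

Consider the pairwise conditional log-likelihood \citep{kalbfleisch1978,liang2000}
$$
\ell_{\bb'}(z,z')=-\log\bigl[1+\exp\{-(y-y')(\x-\x')^\top\bb'\}\bigr].
$$
Maximize $\mathbb{D}\ell_{\bb'}$ over $\bb'\in\mathcal{B}$. Let $\hat\bb$ be the point nearest to the maximizer in a fixed maximal $n^{-1/2}$-separated subset of $\mathcal{B}$.

\medskip\noindent\textbf{Step 2. A pilot interval for $\up$}

If $m<L$, set $\hat{\mathcal{I}}=[-R,R]$. Otherwise cut the data into disjoint blocks of length $\lfloor m/2\rfloor$. Let $\hat c_l\in[-R,R]$ be the maximum likelihood estimate of the intercept in block $l$ given $\hat\bb$. For a constant $C_0$, set
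$$
\hat{\mathcal{I}}=\{\lambda\in[-R,R]:|\lambda-\max_l\hat c_l|\le C_0\rho\}.
$$

\medskip\noindent\textbf{Step 3. Testing candidate values}

Let $\varepsilon=\rho L^{-3}$. For $\lambda\in\hat{\mathcal{I}}\cap\varepsilon\mathbb{Z}$, compute the statistic $\hat F_\lambda$ defined below, and put
$$
\hup=\max\bigl(\{\min\hat{\mathcal{I}}\}\cup\{\lambda-\varepsilon:\hat F_\lambda>1+1/L\}\bigr).
$$
If $L$ is below a constant $L_0$, the tests are skipped and $\hup=\min\hat{\mathcal{I}}$. Construction (a) is used unless (b) or (c) applies.

\medskip
(a) \emph{Any GLM.} Let $D=\min\{\lfloor L/10\rfloor,\lfloor m/2\rfloor\}$ and $q=\lfloor m/(2D)\rfloor$. Divide a block of $r=qD$ observations into $D$ pieces of length $q$. On piece $l$, consider the randomized test that rejects for large $\sum y_i$ and has size $1/2$, given the covariates, at the natural parameters $\x_i^\top\hat\bb+\lambda$. Let $U_l\in[0,1]$ be its critical function. Set
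$$
\varphi=2^{D-1}\prod_{l=1}^D(4U_l-1-\xi_l),\qquad \hat F_\lambda=\mathbb{D}\varphi .
$$

(b) \emph{Models (G) and (P) with $m<L$.} Let $r=\lfloor m/2\rfloor$, $e_1=b'(-R-\gamma)$ and $e_2=b'(\lambda)$, and consider the polynomial
$$
P_D(v)=T_D\{1+2(v-e_2)/(e_2-e_1)\}.
$$
On a block of $r$ observations, obtain $\varphi$ from $P_D$ by replacing each power $v^j$ with
\begin{equation}\label{eq:unb}
r^{-j/2}\mathrm{He}_j\Bigl(r^{-1/2}\sum_i(y_i-\x_i^\top\hat\bb)\Bigr)\ \text{ in (G)},\qquad
\frac{(\sum_iy_i)_j}{(\sum_ie^{\x_i^\top\hat\bb})^j}\ \text{ in (P)}.
\end{equation}
Here $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal law and $(\cdot)_j$ is the falling factorial. Set $\hat F_\lambda=\mathbb{D}\varphi$. The degree $D$ is the largest integer with $\{C_1(1+D/m)\}^D\le e^{(1-\gamma)L}$, for a large constant $C_1$.

\medskip
(c) \emph{Model (LC) with $m<L$.} Let $J_{\bb}$ denote the range of $\x^\top\bb$, and let $J$ be $J_{\hat\bb}$ shrunk about its midpoint by the factor $1-\gamma$. Take $g_0$ and $g$ from \eqref{eq:cauchy} with $\mathcal{E}=[e^{-R-\gamma},e^\lambda]$ and $D=\lfloor(1-\gamma)L/(2\mu)\rfloor$. Split $J$ into $\lceil\sqrt n\rceil$ equal bins $B$. Let $\bar y_B$ be the mean response among the observations with $\x_i^\top\hat\bb\in B$, or zero if there are none. Set
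$$
\hat F_\lambda=g_0+\sum_B\bar y_B\int_Bg(t)\,dt .
$$

\section{Theory}\label{sec:4}

We begin with the first step.

\begin{proposition}[Accuracy of $\hat\bb$]\label{prop:beta}
Under Assumptions \ref{as:x} and \ref{as:nu}, $\E\|\hat\bb-\bb\|\le Cn^{-1/2}$.
\end{proposition}

The accuracy of $\hup$ depends on an effective degree $d$, which can be read as the number of moments of the intercepts that the data reveal. Put $d=L$ if $m\ge L$. If $m<L$, put
$$
d=\begin{cases}L&\text{in (LC)},\\ L/\log(eL/m)&\text{in (G) and (P)},\\ m&\text{in (LD) and all other models.}\end{cases}
$$
Let $\nu_{(s)}$ be the $s$-th largest of $\nu_1,\ldots,\nu_n$.

\begin{theorem}[Accuracy of $\hup$]\label{thm:upper}
Let Assumptions \ref{as:x} and \ref{as:nu} hold, and let $C_0$, $C_1$ and then $L_0$ be sufficiently large. With probability at least $1-\alpha$, simultaneously for all $m\le s\le n/2$,
$$
\nu_{(s)}-C\rho\min\Bigl\{1,\frac{\log(n/s)}{d}\Bigr\}^2\ \le\ \hup\ \le\ \up .
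$$
\end{theorem}

Thus $\hup$ is always a lower confidence bound for $\up$, and its accuracy adapts to the number of intercepts near the top. The next theorem shows that this accuracy is optimal.

\begin{theorem}[Minimax rates]\label{thm:rate}
Let $2\le m\le s\le n/2$.
\begin{enumerate}[(i)]
\item If $m\ge L$, then in every GLM
$$
\Risk(n,m,s)\asymp\frac{\log^2(n/s)}{\sqrt m\,\log^{3/2}(n/m)} .
$$
\item If $m<L$, then in every GLM
$$
c(A/L)^2\le\Risk(n,m,s)\le C\min\{1,A/m\}^2 .
$$
In each of the models (G), (P), (LC) and (LD), $\Risk(n,m,s)\asymp\min\{1,A/d\}^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $s=m$ gives $\Risk\asymp\rho$ in every GLM. Without recurrence of the extreme value, uniform consistency therefore holds if and only if $m/\log n\to\infty$, and the block estimator of Step~2 is rate optimal. For $s\asymp n$ and $m\ge L$, Step~3 improves on the rate $\rho$ by the factor $\log^2(n/m)$.
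\end{remark}

\begin{remark}
Logistic regression attains both general bounds in (ii), the lower in (LC) and the upper in (LD). For fixed $m$, the risk tends to zero if and only if $\log(n/s)=o(\log n)$ in (LC), and if and only if $\log(n/s)=o(\log n/\log\log n)$ in (G) and (P). Between these thresholds, binary responses allow consistent estimation and Gaussian responses do not.
\end{remark}

For short groups we can identify the constant.

\begin{theorem}[Exact asymptotics]\label{thm:exact}
Let $n\to\infty$ with $2\le m=o(\log n)$ and $s/n\to\vartheta\in(0,1)$. In the models (G), (P) and (LC),
$$
\Risk(n,m,s)\sim\frac{\kappa}{2d^2}\arcosh^2\bigl(\vartheta^{-1/2}\bigr).
$$
Here $\kappa=2R$ in (G), $\kappa=1-e^{-2R}$ in (P), and, with the notation of \eqref{eq:kappa},
$$
\kappa=\sup_{\bb\in\mathcal{B}}\ \sup_{|\lambda|<R}\ \kappa\bigl(\mathcal{K}(J_{\bb}),[e^{-R},e^\lambda]\bigr)\qquad\text{in (LC)}.
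$$
\end{theorem}

\begin{remark}
The lower bounds are proved with $\bb$ and the group boundaries fixed, so not knowing them costs nothing to first order in the worst case. In (LC), $d\sim\log n$, and groups of size two are asymptotically as good as groups of any size $o(\log n)$.
\end{remark}

\begin{example}
As in Tables 2 and 4 of \citet{li2026}, fix the group size and draw the group intercepts uniformly from an interval, but let the covariates be bounded. Taking $s=\lceil n/\log^2n\rceil$ gives $\up-\nu_{(s)}=O_p(\log^{-2}n)$. By Theorem~\ref{thm:upper},
$$
\hup-\up=O_p\Bigl\{\frac{(\log\log n)^2}{\log^2n}\Bigr\}\ \text{ in (LC)},\qquad
\hup-\up=O_p\Bigl\{\frac{(\log\log n)^4}{\log^2n}\Bigr\}\ \text{ in (P)}.
$$
By contrast, the logistic moving block estimator with a fixed block length is eventually infinite, because some block consists only of ones.
\end{example}

\section{Conclusion}\label{sec:5}

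We determined how accurately the intercept bounds of a GLM can be estimated. The deterioration of the block procedure with the number of groups is unavoidable when the extreme value may occur only once. When it recurs often, more groups reduce the error, and groups of size two can suffice.

The results are theoretical. The tuning constants are conservative, the gains are logarithmic, and we have not studied the estimator numerically. Exact constants for $m$ of order $\log n$ or larger remain open, as do adaptation to $m$ and the effect of unbounded covariates or unknown dispersion.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:dil}]
Place the indices on a circle, and let group $j$ have size $n_j$ and intercept $c_j$. A block with step $h\in\{1,2\}$ spans $h(r-1)\le m$ gaps, so it crosses at most one group boundary. Exactly $n_j-h(r-1)$ such blocks lie inside group $j$. For each $1\le l\le r-1$, exactly $h$ blocks cross the boundary after group $j$ with $l$ observations before it. Their common expectation $f_{j,l}$ does not depend on $h$, because the covariates are i.i.d. The expected sum over all blocks with step $h$ is therefore
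$$
\sum_jn_j\E_{c_j}\varphi+h\sum_j\Bigl\{\sum_{l=1}^{r-1}f_{j,l}-(r-1)\E_{c_j}\varphi\Bigr\}.
$$
Twice the value at $h=1$ minus the value at $h=2$ is the first sum. The variance bound holds because each block shares observations with $O(r)$ others.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:beta}]
Take two observations with the same intercept $\nu$. Given the covariates and the unordered pair $\{y,y'\}$ with $y\ne y'$, the observed order has probability $\exp\ell_{\bb}$. Hence $\bb'\mapsto\E_\nu\ell_{\bb'}$ is maximized at $\bb$. Its Hessian is
$$
-\E_\nu\bigl[(y-y')^2\sigma'\{(y-y')(\x-\x')^\top\bb'\}(\x-\x')(\x-\x')^\top\bigr].
$$
By Assumption~\ref{as:x} and compactness, this is negative definite uniformly in $\nu\in[-R,R]$, $\bb\in\mathcal{B}$ and $\bb'$ in a ball containing $\mathcal{B}$. With $M(\bb')=\mathbb{D}\ell_{\bb'}$, Proposition~\ref{prop:dil} for $r=2$ gives
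$$
\E M(\bb)-\E M(\bb')\ge c\|\bb'-\bb\|^2 .
$$
Let $Z$ be the supremum of $\|\nabla(M-\E M)\|$ over the ball. A maximizer $\bb'$ of $M$ satisfies $c\|\bb'-\bb\|^2\le Z\|\bb'-\bb\|$. The responses have bounded moments of all orders, so each partial derivative of $M$, of any fixed order, has variance $O(1/n)$ uniformly on the ball. Sobolev's inequality gives $\E Z\le Cn^{-1/2}$. Rounding adds at most $n^{-1/2}$.
\end{proof}

The next lemma collects the properties of the three statistics.

\begin{lemma}\label{lem:F}
Fix $C_2$. Let $\lambda\in[-R,R]$, and compute $\hat F_\lambda$ with $\hat\bb$ replaced by a nonrandom $\bb'\in\mathcal{B}$ such that $\|\bb'-\bb\|\le C_2n^{-1/2}$. For large $L$ there is a function $F:[-R,R]\to[-1,\infty)$ such that
\begin{enumerate}[(i)]
\item $P\{|\hat F_\lambda-n^{-1}\sum_iF(\nu_i)|>1/L\}\le CL^2e^{-\gamma L}$;
\item $F(\nu)\le1$ if $\nu\le\lambda-\varepsilon$;
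\item $F(\nu)\ge\cosh(2\sqrt{u/\tau})$ if $0\le u\le c\rho$ and $\nu\ge\lambda+\varepsilon+u$.
\end{enumerate}
The number $\tau\asymp\rho/d^2$ does not depend on $\lambda$, $\bb$ or $\bb'$. In the setting of Theorem~\ref{thm:exact}, $\limsup_{\gamma\to0}\limsup_{n\to\infty}d^2\tau\le\kappa$.
\end{lemma}

\begin{proof}
Since $n^{-1/2}\le\rho e^{-L/2}$ for $L\ge1$, we have $|\x_i^\top(\bb'-\bb)|\le\varepsilon\le\gamma$ for large $L$.

\emph{Construction (a).} Here $D\asymp d$ and $q^{-1/2}\asymp\rho$. Let $U(\nu)=\E_\nu U_1$. By independence of the pieces,
$$
F(\nu):=\E_\nu\varphi=T_D\{4U(\nu)-1\}\ge-1 .
$$
As $|\varphi|\le8^D$, Proposition~\ref{prop:dil} bounds the variance of $\hat F_\lambda$ by $C64^De^{-L}\le Ce^{-L/2}$. This proves (i). The critical function is nondecreasing in each $y_i$, so its conditional expectation is nondecreasing in each natural parameter. Thus $U(\nu)\le1/2$ for $\nu\le\lambda-\varepsilon$, which proves (ii).

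For (iii), condition on the covariates of one piece. Let $\E^u$ denote expectation at the parameters $\x_i^\top\bb'+\lambda+u$. Let $S=\sum y_i$ and let $S_0$ be the critical value of the test, a median of $S$ at $u=0$. Since $\E^0(U_1-1/2)=0$,
$$
\E^u(U_1-1/2)=\frac{\E^0|e^{u(S-S_0)}-1|}{2\,\E^0e^{u(S-S_0)}} .
$$
A median lies within one standard deviation of the mean. Hence $\E^0(S-S_0)^2\ge cq$ and $\E^0(S-S_0)^4\le Cq^2$, and the denominator is bounded for $0\le u\le q^{-1/2}$. By the Paley--Zygmund inequality, $|S-S_0|\ge c\sqrt q$ with probability at least $c$, so the numerator is at least $cu\sqrt q$. By monotonicity, $4U(\nu)-1\ge1+cu\sqrt q$ for $\nu\ge\lambda+\varepsilon+u$. This gives (iii) with $\tau\asymp1/(D^2\sqrt q)$.

\emph{Construction (b).} Condition on the covariates of any block. The statistics \eqref{eq:unb} are unbiased for $\bar v^j$, where $\bar v$ is a weighted mean of the numbers $b'\{\nu_i+\x_i^\top(\bb-\bb')\}$. Their second moments are
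$$
\sum_{l=0}^j\binom jl^2l!\,V^l\,\bar v^{2(j-l)}\le(\bar v^2+jV)^j,
$$
with $V=1/r$ in (G) and $V=\bar v/\sum_ie^{\x_i^\top\bb'}$ in (P). In both cases $V\le C/m$. Since $e_2-e_1\ge c$, the absolute coefficients of $P_D$ sum to at most $C^D$. Thus $\E\varphi^2\le\{C_1(1+D/m)\}^D\le e^{(1-\gamma)L}$ for large $C_1$, and Proposition~\ref{prop:dil} gives (i) with $F(\nu)=\E_\nu\varphi$.

The value $F(\nu)$ is an average of values of $P_D\circ b'$ on $[\nu-\varepsilon,\nu+\varepsilon]$. This gives $F\ge-1$ and (ii). Moreover,
$$
P_D\{b'(\lambda+u)\}=\cosh\Bigl(2D\arsinh\sqrt{\frac{b'(\lambda+u)-b'(\lambda)}{e_2-e_1}}\Bigr)
$$
increases in $u\ge0$. So (iii) holds with $\tau=(1+\gamma)\kappa_\gamma/D^2$, where $\kappa_\gamma=\max_\lambda(e_2-e_1)/b''(\lambda)$. This equals $2R+\gamma$ in (G) and $1-e^{-2R-\gamma}$ in (P). The definition of $D$ gives $D\asymp d$, and $D\sim(1-\gamma)d$ when $L/m\to\infty$.

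\emph{Construction (c).} Take $F(\nu)=\Psi_D(e^\nu)$. Then $F\ge-1$ and (ii) holds. The four endpoints of $\mathcal{K}$ and $\mathcal{E}$ stay bounded and separated, so $\mu\asymp1$ and \eqref{eq:kappa} is uniform. Since $\mu D=(1-\gamma)L/2+O(1)$, (iii) holds with
$$
\tau=\frac{(1+\gamma)\kappa_\gamma}{(1-2\gamma)^2L^2},
$$
where $\kappa_\gamma$ is now the largest value of $\kappa(\mathcal{K},\mathcal{E})$ over $\bb'$ and $\lambda$. The function $\kappa(\mathcal{K},\mathcal{E})$ is continuous in the endpoints. It tends to zero as $e_2-e_1\to0$, because $I$ grows only logarithmically. Hence $\kappa_\gamma\to\kappa$ as $\gamma\to0$.

It remains to prove (i). By convexity of the support of $\x$, the density of $\x^\top\bb'$ is bounded below on $J$. Thus $\pi_B:=P(\x^\top\bb'\in B)\ge cn^{-1/2}$ for each bin. Let $N_B$ be the number of observations in the bin, and put
$$
p_B=\frac1n\sum_i\E[y_i\mid\x_i^\top\bb'\in B],\qquad Z_B=\sum_i(y_i-p_B)\mathbf{1}\{\x_i^\top\bb'\in B\}.
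$$
Then $\E Z_B=0$, and $|p_B-n^{-1}\sum_i\sigma(t+\nu_i)|\le Cn^{-1/2}$ for $t\in B$. By Bernstein's inequality, with probability $1-O(1/n)$, both $|Z_B|$ and $|N_B-n\pi_B|$ are at most $C\sqrt{n\pi_B\log n}$ for all bins. On this event,
$$
\bar y_B-p_B=Z_B/N_B=Z_B/(n\pi_B)+O(n^{-1/2}\log n).
$$
Together with \eqref{eq:cauchy}, this yields
$$
\hat F_\lambda-\frac1n\sum_iF(\nu_i)=\sum_B\frac{Z_B}{n\pi_B}\int_Bg+O(\|g\|_\infty n^{-1/2}\log n).
$$
The first term has mean zero and is a sum of $n$ independent variables bounded by $C\|g\|_\infty/n$. By Hoeffding's inequality it obeys the same bound as the remainder, with probability $1-O(1/n)$. Since $\|g\|_\infty\le n^{(1-\gamma)/2}$, (i) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Proposition~\ref{prop:beta}, there is $C_2$ such that $\|\hat\bb-\bb\|\le C_2n^{-1/2}$ with probability at least $1-\alpha/3$.

Suppose $m\ge L$. Step~2 uses at most $3e^L$ blocks. By Bernstein's inequality, with probability at least $1-\alpha/3$, each satisfies $|\sum\{y_i-b'(\theta_i)\}|\le C\sqrt{mL}$. Since $b''$ is bounded below on compact sets, each $\hat c_l$ is then within $C_0\rho$ of the interval spanned by the intercepts in its block. Some block lies inside a group with intercept $\up$. Hence $\hat{\mathcal{I}}$ contains $\up$ and has length at most $C\rho$. This also holds trivially for $m<L$. It proves the theorem for $L<L_0$, where $A/d\asymp1$.

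Let $L\ge L_0$. On the above events, $\hat\bb$ takes one of $O(1)$ nonrandom values, and the candidates $\lambda$ belong to a nonrandom set of size $O(L^3)$. By a union bound, with probability at least $1-\alpha/3$, the deviation in Lemma~\ref{lem:F}(i) is at most $1/L$ for all these pairs. We work on the intersection of the three events.

If $\lambda-\varepsilon\ge\up$, then $\hat F_\lambda\le1+1/L$ by Lemma~\ref{lem:F}(ii). Hence $\hup\le\up$. For $1\le s\le n$, put
$$
u_s=\tau\arcosh^2\sqrt{(1+2/L)\,n/s}.
$$
Suppose $u_s\le c\rho$, and let $\lambda$ be the largest point of $\varepsilon\mathbb{Z}$ not exceeding $\nu_{(s)}-u_s-\varepsilon$. If $\lambda\notin\hat{\mathcal{I}}$, then $\lambda<\min\hat{\mathcal{I}}\le\hup$. Otherwise, Lemma~\ref{lem:F}(iii) and $F\ge-1$ give
$$
\frac1n\sum_iF(\nu_i)\ge-1+\frac{2s}{n}\cosh^2\sqrt{u_s/\tau}=1+\frac4L,
$$
so that $\hat F_\lambda>1+1/L$. In either case,
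\begin{equation}\label{eq:sandwich}
\nu_{(s)}-u_s-3\varepsilon\le\hup\le\up .
\end{equation}
For $s\le n/2$ we have $u_s\asymp\rho A^2/d^2$ and $\varepsilon\le Cu_s$, so the claim follows. If instead $u_s>c\rho$, then $A/d$ is bounded below, and $\hup\ge\min\hat{\mathcal{I}}\ge\up-C\rho$ suffices.
\end{proof}

For the lower bounds, fix $\bb$ and split the indices into $k=\lfloor n/m\rfloor$ groups with sizes in $[m,2m)$. Consider points $a_*>a_0>\cdots>a_D$ in $[-R,R]$ and real weights with
\begin{equation}\label{eq:weights}
\sum_{j=0}^Dw_j=1,\qquad w_0\ge1 .
\end{equation}
For one group, let $\Lambda(a)$ be the likelihood ratio of intercept $a$ against $a_0$, and let $\|\cdot\|$ be the $L^2$ norm under $a_0$. Put
$$
W=\frac12\Bigl(1+\sum_j|w_j|\Bigr),\qquad \Delta=\max_{\text{groups}}\Bigl\|\Lambda(a_*)-\sum_jw_j\Lambda(a_j)\Bigr\| .
$$

\begin{lemma}\label{lem:prior}
Suppose that $k\Delta^2\to0$, $k/W\to\infty$ and $\liminf n/(sW)>1$ as $L\to\infty$. Then $\Risk(n,m,s)\ge(a_*-a_0)/2$ for large $L$.
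\end{lemma}

\begin{proof}
Draw the group intercepts independently from one of the probability measures
$$
G_0=\frac1W\sum_jw_j^+\delta_{a_j},\qquad G_1=\frac1W\Bigl(\delta_{a_*}+\sum_jw_j^-\delta_{a_j}\Bigr).
$$
Their largest atoms are $a_0$ and $a_*$, each of mass at least $1/W$. By Chebyshev's inequality, at least $s/m$ groups receive the largest atom with probability tending to one. In that case $\bm\nu\in\mathcal{N}(n,m,s)$.

Relative to the law of a group under $a_0$, the $G_0$-mixture has density at least $1/W$. The $\chi^2$-divergence between the two mixtures is therefore at most $\Delta^2/W\le\Delta^2$ per group. So the total variation distance between the laws of the full sample tends to zero. If $\Risk<(a_*-a_0)/2$, some test would distinguish these laws with total error at most $2\alpha+o(1)$. This is impossible, since $2\alpha<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
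The upper bounds follow from Theorem~\ref{thm:upper}, because $\nu_{(s)}=\up$ on $\mathcal{N}(n,m,s)$ and $d\ge\min\{m,L\}$. When $L$ is bounded, all the claimed rates are of order $n^{-1/2}$, and two constant sequences at distance $cn^{-1/2}$ give the lower bounds. So let $L$ be large. All limits below are uniform as $L\to\infty$.

We use a coordinate $v$ equal to $a$ or to $e^a$. Given $v_0$, $h>0$, $D$ and $0<\zeta\le D/2$, put
\begin{equation}\label{eq:nodes}
v_j=v_0-h\sin^2\frac{j\pi}{2D}\quad(0\le j\le D),\qquad v_*=v_0+h\sinh^2\frac\zeta D\le v_0+h .
\end{equation}
Let $w_j$ be the Lagrange weights, so that $f(v_*)=\sum_jw_jf(v_j)$ for polynomials $f$ of degree at most $D$. They satisfy \eqref{eq:weights} and have signs $(-1)^j$. The choice $f(v)=T_D\{1+2(v-v_0)/h\}$ gives $\sum_j|w_j|=\cosh2\zeta$, that is, $W=\cosh^2\zeta$.

Take $\zeta=\min\{A/4,D/2\}$. Then $W\le\sqrt{n/s}\le e^{L/2}$, so $k/W\to\infty$ and $n/(sW)\ge\sqrt2$. Also $v_*-v_0\asymp h\min\{1,A/D\}^2$. It remains to choose $h$ and $D$ so that $k\Delta^2\to0$. In each case we take $a_0=0$ and $h$ small enough for all the intercepts to lie in $[-R,R]$.

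\emph{Any GLM.} The function $e^b$ is entire and positive on $\mathbb{R}$, so $b$ is analytic near any compact real interval. For a group of size $N$, with $\theta=\x^\top\bb+a_0$ and small complex $z$,
\begin{equation}\label{eq:norm}
\|\Lambda(a_0+z)\|^2=\bigl[\E\exp\{b(\theta+2\operatorname{Re}z)+b(\theta)-2\operatorname{Re}b(\theta+z)\}\bigr]^N .
\end{equation}
The exponent is $O(|z|^2)$. In the coordinate $v=a$, we thus have $\|\Lambda\|\le e^{Cm|v-v_0|^2}$ for $|v-v_0|\le c$. The weights reproduce the Taylor polynomial of degree $D$ at $v_0$. Cauchy's estimate on a circle of radius $t\ge2h$ within this disc bounds the remainder, and gives
\begin{equation}\label{eq:Delta}
\Delta\le2We^{Cmt^2}(h/t)^D .
\end{equation}
Take $h=c\rho$, $t=2h$ and $D=\lceil C'L\rceil$ with $C'$ large. Since $m\rho^2\le L$, we get $k\Delta^2\to0$. Lemma~\ref{lem:prior} yields $\Risk\ge c\rho(A/L)^2$. This proves (i), the general lower bound in (ii), and the case (LC).

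\emph{Models (G) and (P).} Use $v=b'(a)$. The exponent in \eqref{eq:norm} equals $|z|^2$ in (G) and $e^\theta|e^z-1|^2$ in (P). In both models $\Lambda$ is entire in $v$, and $\|\Lambda\|\le e^{Cm|v-v_0|^2}$ everywhere. So \eqref{eq:Delta} holds for all $t\ge2h$. For fixed $h$ and $t=\sqrt{D/m}\ge2h$, it gives
\begin{equation}\label{eq:entire}
\Delta^2\le4W^2(Cm/D)^D .
\end{equation}
For $D=\lceil C'd\rceil$ with $C'$ large, we have $t\ge2h$ and $D\log\{D/(Cm)\}\ge3L$. Hence $k\Delta^2\to0$.

\emph{Model (LD).} Use $v=e^a$ and fixed $h$. Let $t_1,\ldots,t_H$ be the values of $\x^\top\bb$, and put
$$
Q(v)=\prod_{l=1}^H(1+e^{t_l}v)^{2m},\qquad D=2mH .
$$
Both $Q$ and $Q\Lambda$ are polynomials in $v$ of degree at most $D$. Replace $w_j$ by $w_jQ(v_j)/Q(v_*)$. The new weights sum to one and give $\Delta=0$. Since $Q$ is increasing, $W$ does not increase. The new $w_0$ is still at least one, because the old one equals $\prod_{j\ge1}(v_*-v_j)/(v_0-v_j)\ge(v_*/v_0)^D$, while $Q(v_0)/Q(v_*)\ge(v_0/v_*)^D$. Lemma~\ref{lem:prior} applies with $D\asymp m$.
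\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Put $\zeta_0=\arcosh(\vartheta^{-1/2})$. Here $\rho=1$, $d\to\infty$, $u_s\sim\tau\zeta_0^2$ and $\varepsilon=o(\tau)$. By \eqref{eq:sandwich}, the estimator $\hup+u_s/2$ has error at most $u_s/2+3\varepsilon$ with probability at least $1-\alpha$. The upper bound follows from Lemma~\ref{lem:F} on letting $\gamma\to0$.

For the lower bound, fix $0<\zeta<\zeta_0$ and a small $\gamma$. We construct weights with $W\to\cosh^2\zeta<1/\vartheta$. Of the conditions in Lemma~\ref{lem:prior}, only $k\Delta^2\to0$ then needs to be checked.

\emph{Models (G) and (P).} Use \eqref{eq:nodes} in the coordinate $v=b'(a)$, with $a_0=R-\gamma$, $h=b'(a_0)-b'(-R)$ and $D=\lceil(1+\gamma)d\rceil$. Since $L/m\to\infty$, we have $\log\{D/(Cm)\}\sim\log(eL/m)$. So \eqref{eq:entire} gives $\Delta^2\le e^{-(1+\gamma+o(1))L}=o(1/k)$. Moreover,
$$
a_*-a_0\sim\frac{h}{b''(a_0)}\,\frac{\zeta^2}{(1+\gamma)^2d^2}.
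$$
Apply Lemma~\ref{lem:prior}, and let $\gamma\to0$ and $\zeta\to\zeta_0$. Then $h/b''(a_0)\to\kappa$.

\emph{Model (LC).} Fix $\bb\in\mathcal{B}$ and $|\lambda|<R$. Use $v=e^a$ and the notation of Section~\ref{sec:cheb}, with $\mathcal{K}=\mathcal{K}(J_{\bb})$ and $\mathcal{E}=[e^{-R},e^\lambda]$. Put
$$
D=\Bigl\lceil\frac{(1+\gamma)L}{2(1-\gamma)\mu}\Bigr\rceil,\qquad
S(v)=\frac12\sqrt{(v-e_1)(v-e_2)}\,\{\Phi(v)^D-\Phi(v)^{-D}\},
$$
with the square root analytic off $\mathcal{E}$ and positive on $(e_2,\infty)$. Both factors of $S$ change sign across $\mathcal{E}$, so $S$ is analytic on $\mathbb{C}\setminus\mathcal{K}$, with a simple pole at infinity. Its zeros are simple. They are the points $e_2=v_0>\cdots>v_D=e_1$ at which $\psi=j\pi/D$, and $\Psi_D(v_j)=(-1)^j$. Define $v_*>e_2$ by $\Phi(v_*)^D=e^{2\zeta}$, and put
$$
w_j=\frac{S(v_*)}{(v_*-v_j)S'(v_j)} .
$$
These weights have signs $(-1)^j$. As $D\to\infty$, we have $v_*\to e_2$ and $S(v_*)\to0$. Since $\log\Phi(v)$ is asymptotically proportional to $\sqrt{v-e_2}$, we also have $w_0\to\sinh(2\zeta)/(2\zeta)>1$.

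For small $\gamma$, the level curve $\Gamma=\{|\Phi|=e^{(1-\gamma)\mu}\}$ is a bounded Jordan curve around $\mathcal{K}$, with $\mathcal{E}$ and $v_*$ outside it. On this curve, $|S|\ge ce^{(1-\gamma)\mu D}$. Let $f$ be analytic on $\overline{\mathbb{C}}\setminus\mathcal{K}$. The function $f(v)/\{(v-v_*)S(v)\}$ is $O(v^{-2})$ at infinity, so the residue theorem outside $\Gamma$ gives
\begin{equation}\label{eq:res}
\Bigl|f(v_*)-\sum_jw_jf(v_j)\Bigr|\le C\,S(v_*)\,e^{-(1-\gamma)\mu D}\max_\Gamma|f| .
\end{equation}
We apply \eqref{eq:res} three times. With $f=\Psi_D$, it gives $\sum_j|w_j|\to\cosh2\zeta$, so $W\to\cosh^2\zeta$. With $f=1$, it gives $\sum_jw_j=1+O(e^{-(1+\gamma)L/2})$. We change $w_0$ by this small amount so that \eqref{eq:weights} holds. Finally, for any data from one group, with $t_i=\x_i^\top\bb$, the likelihood ratio
$$
f(v)=\prod_i\Bigl(\frac{v}{v_0}\Bigr)^{y_i}\frac{1+e^{t_i}v_0}{1+e^{t_i}v}
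$$
is analytic on $\overline{\mathbb{C}}\setminus\mathcal{K}$, equals one at $v_0$, and is bounded by $e^{Cm}$ on $\Gamma$. Hence $\Delta^2\le Ce^{Cm-(1+\gamma)L}=o(1/k)$, since $m=o(L)$.

By \eqref{eq:kappa} and $\log\Phi(v_*)=2\zeta/D$,
$$
a_*-a_0\sim\kappa(\mathcal{K},\mathcal{E})\Bigl(\frac{\zeta}{2\mu D}\Bigr)^2\sim\Bigl(\frac{1-\gamma}{1+\gamma}\Bigr)^2\frac{\kappa(\mathcal{K},\mathcal{E})\,\zeta^2}{L^2}.
$$
Apply Lemma~\ref{lem:prior}, let $\gamma\to0$ and $\zeta\to\zeta_0$, and take the supremum over $\bb$ and $\lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akhiezer(1990)]{akhiezer1990}
N.~I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society, 1990.

\bibitem[Brunel et~al.(2021)]{brunel2021}
V.-E. Brunel, J.~M. Klusowski, and D.~Yang. Estimation of convex supports from noisy measurements. \emph{Bernoulli}, 27:772--793, 2021.

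\bibitem[Butler and Louis(1997)]{butler1997}
S.~M. Butler and T.~A. Louis. Consistency of maximum likelihood estimators in general random effects models for binary data. \emph{Annals of Statistics}, 25:351--377, 1997.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041, 2011.

\bibitem[Carpentier et~al.(2021)]{carpentier2021}
A.~Carpentier, S.~Delattre, E.~Roquain, and N.~Verzelen. Estimating minimum effect with outlier selection. \emph{Annals of Statistics}, 49:272--294, 2021.

\bibitem[Follmann and Lambert(1991)]{follmann1991}
D.~A. Follmann and D.~Lambert. Identifiability of finite mixtures of logistic regression models. \emph{Journal of Statistical Planning and Inference}, 27:375--381, 1991.

\bibitem[Goldenshluger and Tsybakov(2004)]{goldenshluger2004}
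A.~Goldenshluger and A.~Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. \emph{Statistics \& Probability Letters}, 68:39--49, 2004.

\bibitem[Hao et~al.(2023)]{hao2023}
N.~Hao, Y.~S. Niu, and H.~Xiao. Equivariant variance estimation for multiple change-point model. \emph{Electronic Journal of Statistics}, 17, 2023.

\bibitem[Jin and Peng(2021)]{jin2021}
H.~Jin and S.~Peng. Optimal unbiased estimation for maximal distribution. \emph{Probability, Uncertainty and Quantitative Risk}, 6:189--198, 2021.

\bibitem[Kalbfleisch(1978)]{kalbfleisch1978}
J.~D. Kalbfleisch. Likelihood methods and nonparametric tests. \emph{Journal of the American Statistical Association}, 73:167--170, 1978.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

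\bibitem[Li and Yang(2026)]{li2026}
X.~Li and S.~Yang. Generalized linear models under distribution uncertainty. arXiv:2611.14911, 2026.

\bibitem[Liang and Qin(2000)]{liang2000}
K.-Y. Liang and J.~Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{Journal of the Royal Statistical Society, Series B}, 62:773--786, 2000.

\bibitem[M\"uller and Stadtm\"uller(1999)]{muller1999}
H.-G. M\"uller and U.~Stadtm\"uller. Discontinuous versus smooth regression. \emph{Annals of Statistics}, 27:299--337, 1999.

\bibitem[Peng(2019)]{peng2019}
S.~Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem[Vinayak et~al.(2019)]{vinayak2019}
R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{International Conference on Machine Learning}, 2019.

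\bibitem[Wu and Yang(2019)]{wu2019}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47:857--883, 2019.

\end{thebibliography}
\end{document}
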